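# The Field Size of Distributed Linear Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed encoding, each of $N$ nodes stores a function of the symbols it receives from $K$ sources, and up to $\beta$ sources may each hand out $v\ge2$ different symbols. Abadi Khooshemehr and Maddah-Ali showed that, over a large field, the best linear MDS code recovers the honest symbols from any $t_0=K+2\beta(v-1)$ nodes when $N\ge t_0$. They asked how large the field must be.

We prove that for $N\ge t_0+K-1$ it must have at least $2^{K+1}-2$ elements. For fixed $\beta,v$ and $N=O(K)$, this is tight up to a constant factor in the exponent. When a fixed fraction greater than one half of the sources is adversarial, $v$ is fixed, and $t_0+3K\le N\le 2^K$, exponential size is not enough. The field then needs $2^{\Omega(K\log K)}$ elements, and in every fixed characteristic the minimum size is $2^{\Theta(K^2)}$. Finally, for $2t_0\le N\le v^\beta$ and $q\ge v^{10\beta}$, the best linear threshold over $\mathbb F_q$ is $K+\Theta(\beta v+K\beta\log v/\log q)$.

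## I. Introduction

When a codeword is assembled by nodes that do not communicate, a source can corrupt it by giving different symbols to different nodes. This happens, for instance, in coded blockchain sharding [2], where a captured shard can circulate several versions of its block [3].

Abadi Khooshemehr and Maddah-Ali [1] determined what this costs for linear MDS codes. With $K$ sources, of which $\beta$ may each issue $v$ versions, a decoder needs $t_0=K+2\beta(v-1)$ of the $N\ge t_0$ coded symbols. Their code has random coefficients from a sufficiently large field. The last open problem in their paper is to find the smallest field over which $t_0$ is attainable.

The MDS property needs only a field of size about $N$. We show that attaining $t_0$ needs far more, and that over a small field the threshold can be close to $N$.

**Example 1.** Let $K=10^4$, $N=10^5$, $\beta=273$ and $v=2$, so that $t_0=10{,}546$. By Theorem 1, a linear code with this threshold has symbols of more than $10^4$ bits. By Theorem 3, every linear MDS code over a field with at most $2^{256}$ elements has threshold at least $97{,}250$.

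### A. Related work

The model of [1] was extended to coded computation in [3], [4]. To our knowledge, the only previous lower bound on the field size in this model is the one implied by the MDS property, which is at most linear in $N$.

Exponential lower bounds are known for other strengthenings of the MDS property. Brakensiek, Dhar and Gopi [5] proved one for higher-order MDS codes by mapping many subsets of coordinates injectively to a projective line. Alrabiah, Guruswami and Li [6] extended it to codes that only approach the generalized Singleton bound. Our proof of Theorem 1 uses the same kind of pigeonhole argument.

For maximally recoverable grid codes, field size is governed by labelings that avoid certain zero sums [7], [8]. Our proof of Theorem 2 also ends in a zero-sum problem, which we settle with Olson's theorem [9]. The reduction to that problem is the main new step. The converse in Theorem 3 is a packing argument in the spirit of the Hamming bound and Delsarte's code–anticode bound [10].

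Our upper bounds use the random linear and Reed–Solomon codes proposed in [1], with a quantitative analysis.

### B. Contributions

1. **An exponential bound over every field (Theorem 1).** If $N\ge t_0+K-1$, attaining $t_0$ requires $q\ge 2^{K+1}-2$, even against one source with two versions.
2. **A tight superexponential bound for a dishonest majority (Theorem 2 and Corollary 1).** Let $v$ and the characteristic be fixed, let $\beta\ge(\frac12+\varepsilon)K$, and let $t_0+5K\le N\le2^K$. Then threshold $t_0+s$ requires and admits symbols of $\Theta(K^2/(s+1))$ bits, for all $0\le s\le K$.
3. **The threshold over a given field (Theorem 3).** For $2t_0\le N\le v^\beta$ and $q\ge v^{10\beta}$, we determine the number of extra nodes up to an absolute constant factor. When $v$ is a power of the characteristic, we find the exact constant in an asymptotic regime.

Section II gives the model and Section III the results. Sections IV and V contain the achievability and converse proofs. Section VI describes the gaps that remain.

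## II. Problem Formulation

We use the model of [1], with $1\le\beta<K\le N$ and $v\ge2$. The field $\mathbb F=\mathbb F_q$ has characteristic $p$. Logarithms are to base 2 unless a base is shown, and $\mathbf e_k$ is the $k$-th unit vector of $\mathbb F^K$.

A *linear code* is a matrix $G=[g_{nk}]\in\mathbb F^{N\times K}$ with rows $g_1,\dots,g_N$. It is required to be MDS, meaning that any $K$ rows are independent. Equivalently,

$$|\{n:\langle g_n,b\rangle=0\}|\le K-1\qquad\text{for every } b\in\mathbb F^K\setminus\{0\}.\tag{1}$$

In particular, each column of $G$ has at most $K-1$ zeros. We write $G_{\mathcal T}$ for the submatrix with rows $\mathcal T$, and $G_{\mathcal T,\mathcal F}$ when the columns are also restricted to $\mathcal F$.

Node $n$ receives $x_{nk}$ from source $k$ and stores $\sum_k g_{nk}x_{nk}$. An honest source sends one symbol to all nodes. At most $\beta$ sources are adversarial, and each of them sends at most $v$ distinct symbols. The code is *$t$-correct* if a decoder that sees any $t$ stored symbols can always output estimates $\hat x_1,\dots,\hat x_K$ that are right for every honest source.

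Put $t_0=K+2\beta(v-1)$. For given $(N,K,\beta,v)$, define:

- $t_q^*$, the least $t$ for which a $t$-correct linear code over $\mathbb F_q$ exists ($\infty$ if there is none);
- $q^*(s)$, the least $q$ for which a $(t_0+s)$-correct linear code exists;
- $q_p^*(s)$, the least such $q$ that is a power of $p$.

The question in [1] asks for $q^*(0)$. As there, linear means linear over the symbol field. We make no claim about other encoders.

## III. Main Results

**Theorem 1.** Let $s\ge0$ and $N\ge t_0+s+K-1$. Every $(t_0+s)$-correct linear code satisfies

$$1+q+\dots+q^{s+1}\ \ge\ 2^{K+s+1}-1 .$$

In particular, $q^*(0)\ge2^{K+1}-2$. If also $\beta,v$ are fixed and $N=O(K)$, then $\log q^*(0)=\Theta(K)$.

Some lower bound on $N$ is necessary. When $N=t_0$, the decoder sees every node, and any systematic MDS code is $t_0$-correct.

**Theorem 2.** Suppose that

$$m=\min\{2\beta-K+1,\ \lfloor K/4\rfloor\}\ge2,\qquad s\ge0,\qquad N\ge t_0+3K+2s .$$

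Every $(t_0+s)$-correct linear code over $\mathbb F_q$ satisfies

- **(a)** $q^{s+1}\ge p^{\,mK/(8(p-1))}$;
- **(b)** $q^{s+1}\ge (K/2)^{m/4}$;
- **(c)** $q^{s+1}\ge\lfloor N/(3K)\rfloor^{(m-1)/2}$, if $v\ge3$.

**Corollary 1.** Fix $\varepsilon>0$, $v\ge2$ and a prime $p$. Let $K\to\infty$, with $(\frac12+\varepsilon)K\le\beta<K$, $0\le s\le K$ and $N\ge t_0+3K+2s$.

1. If $v\ge3$ or $N\le2^K$, then
$$\log q_p^*(s)=\Theta\!\left(\frac{K^2+K\log N}{s+1}\right).$$
2. Over all fields, $\log q^*(s)=\Omega(K\log K/(s+1))$.
3. If $v\ge3$ and $N\ge2^K$, then $\log q^*(s)=\Theta(K\log N/(s+1))$.

Thus, for binary extension fields and $N=O(K)$, each symbol of an optimal code in this regime has $\Omega(N^2)$ bits. No algebraic construction improves on random coefficients by more than a constant factor in symbol length.

**Theorem 3.** Let $\theta=\beta\log v/\log q$.

- **(a)** If $2t_0\le N\le v^\beta$ and $\theta\le1/10$, then
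$$\max\{2\beta(v-1),\ \theta K/4\}\ \le\ t_q^*-K\ \le\ 4\beta(v-1)+10\theta K+1 .$$
- **(b)** Fix a prime $p$ and a power $v$ of $p$, and let $q$ range over powers of $p$. If $K\to\infty$, $N/K\to\infty$, $\log N=o(\beta)$, $\beta=o(K)$ and $\theta\to\theta_0<1/2$, then
$$\frac{t_q^*}{K}\ \longrightarrow\ \frac1{1-2\theta_0}.$$
- **(c)** If $\beta\ge\lceil\log(qN)\rceil$, then
$$t_q^*\ \ge\ N\left(1-\frac{\lceil\log(qN)\rceil+2}{K}\right).$$

## IV. Achievability Proof

All upper bounds follow from one proposition.

**Proposition 1.** Let $s\ge0$, $t=t_0+s\le N$, and $\Gamma=K\binom{K-1}{\beta}^2\binom Nt v^{2\beta t}$. A $t$-correct linear code over $\mathbb F_q$ exists in each of these cases:

1. $s=0$ and $q>2\Gamma$;
2. $q\ge N$ and $q^{s+1}>N^{3t}v^{2\beta t}$.

### A. Code construction

In case 1, choose the entries of $G$ independently and uniformly. In case 2, choose distinct $\lambda_1,\dots,\lambda_N\in\mathbb F$ uniformly and set $g_n=(1,\lambda_n,\dots,\lambda_n^{K-1})$.

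### B. Decoding

**Definition.** An array $X\in\mathbb F^{\mathcal T\times K}$ is *$j$-admissible* if column $j$ is constant, at most $\beta$ columns are nonconstant, and every column has at most $v$ distinct entries.

A *confusion* on $\mathcal T$ with *victim* $j$ is a pair $X,Z$ of $j$-admissible arrays whose $j$-th columns differ and whose rows satisfy $\langle g_n,x_n\rangle=\langle g_n,z_n\rangle$ for all $n\in\mathcal T$.

**Lemma 1.** A linear code is $t$-correct if and only if it has no confusion on $t$ nodes.

*Proof.* A confusion extends to all $N$ nodes as a pair of inputs, by repeating a row. Source $j$ is honest in both inputs and has different symbols in them, yet the nodes of $\mathcal T$ store the same values. So no decoder is correct.

Conversely, for each $j$, let the decoder find any $j$-admissible array that explains the observed symbols and output its $j$-th entry. If there is no such array, it outputs $0$. When $j$ is honest, the true input is such an array. In the absence of confusions, all such arrays agree in column $j$. ∎

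### C. Correctness proof

*Proof of Proposition 1.* Scale a confusion so that $x_{nj}-z_{nj}=1$. Record the following data:

- the victim $j$;
- two $\beta$-subsets of $[K]\setminus\{j\}$, containing the nonconstant columns of $X$ and of $Z$ respectively;
- the difference between the first rows of $X$ and $Z$;
- for each of the $2\beta$ selected columns, a list of $v-1$ field elements that includes all nonzero offsets from its first entry.

There are at most $K\binom{K-1}{\beta}^2q^{t_0-1}$ records. Each determines a set $\mathcal E$ of at most $v^{2\beta}$ nonzero vectors that contains every $x_n-z_n$. A confusion on $t$ nodes therefore gives $t$ rows of $G$, each orthogonal to a member of $\mathcal E$.

In case 1, this has probability at most $\binom Nt(v^{2\beta}/q)^t$ for a fixed record, and at most $\Gamma/q$ in total. The MDS property fails with probability at most $K\binom NK/q$. This is also at most $\Gamma/q$, since $\binom NK\le\binom Nt2^t$. The sum of the two probabilities is less than 1.

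In case 2, the code is MDS. Each member of $\mathcal E$ defines a nonzero polynomial with fewer than $K$ roots. Hence the probability for a fixed record is at most $\binom Nt(Kv^{2\beta}/q)^t$. Since $2\beta+1\le t$, the total is at most

$$\Gamma K^t/q^{s+1}\le N^{3t}v^{2\beta t}/q^{s+1}<1. \qquad ∎$$

Case 1 gives the upper bound in Theorem 1, because $\log\Gamma=O(K)$ there. Case 2 gives the upper bounds in Corollary 1, where $t=O(K)$.

For Theorem 3(a), take $t=\lceil t_0/(1-5\theta)\rceil\le2t_0\le N$. Then $q\ge N$ and

$$q^{s+1}>q^{5\theta t}=v^{5\beta t}\ge N^{3t}v^{2\beta t}.$$

The stated bound follows from $t\le(1+10\theta)t_0+1$.

For Theorem 3(b), fix $\varepsilon>0$ and take $t=\lceil(1+\varepsilon)K/(1-2\theta_0)\rceil$. Then $s\ge2\theta_0t+\varepsilon K-o(K)$. Since $\log N=o(\log q)$, we have $\log_q(N^{3t}v^{2\beta t})=(2\theta_0+o(1))t$. So case 2 applies for all large $K$.

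## V. Converse Proofs

The *cost* of an array is the sum, over its columns, of the number of distinct entries minus one. The cost of a confusion is the sum of the costs of its two arrays. Each version that the adversary has not yet used can deceive one more node.

**Lemma 2.** Let $G$ be $t$-correct, where $t=t_0+s$, $s\ge-1$ and $N\ge t+K-1$. Then a confusion of cost $c$ has at most $K-1+c+s$ nodes.

*Proof.* Suppose that a confusion on $\mathcal T$ has $|\mathcal T|-c\ge K+s$. In each array, select $\beta$ columns that include the nonconstant ones and exclude the victim.

As long as $|\mathcal T|<t$, we have $c<2\beta(v-1)$. So some selected column $k$, in one of the arrays, has fewer than $v$ values. At least $K$ nodes lie outside $\mathcal T$, so by (1) one of them, say $n$, has $g_{nk}\ne0$. Give node $n$ a copy of an existing row in each array. Then change the new entry of the chosen column so that the two stored symbols agree.

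This adds one node and raises the cost by at most one, so $|\mathcal T|-c\ge K+s$ still holds. Repeating the step gives a confusion on at least $t$ nodes, which contradicts Lemma 1. ∎

Any $K-1$ nodes carry a confusion of cost zero. Hence every $t$-correct code has $t\ge K$. Lemma 2 with $s=-1$ also recovers the bound $t_q^*\ge t_0$ of [1], over every field, when $N\ge t_0+K-2$.

### A. Proof of the lower bound in Theorem 1

By (1), there is a set $\mathcal T$ of $K+s+2$ nodes with $g_{n1}\ne0$. Fix $n_0\in\mathcal T$. For each nonempty $S\subseteq\mathcal T\setminus\{n_0\}$, consider the vector $(g_{n1}\mathbf 1_S(n))_{n\in\mathcal T}$ modulo the column space of $G_{\mathcal T}$.

The quotient has dimension $s+2$, so it has $1+q+\dots+q^{s+1}$ one-dimensional subspaces. There are $2^{K+s+1}-1$ sets $S$. If the claimed inequality fails, two distinct sets $S,S'$ have linearly dependent images. Thus there are $(a,a')\ne(0,0)$ and $b\in\mathbb F^K$ with

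$$\langle g_n,\ b+a\mathbf 1_S(n)\mathbf e_1\rangle=\langle g_n,\ a'\mathbf 1_{S'}(n)\mathbf e_1\rangle,\qquad n\in\mathcal T.\tag{2}$$

If $b$ were supported on coordinate 1, then $b_1+a\mathbf 1_S=a'\mathbf 1_{S'}$ on $\mathcal T$. Evaluating at $n_0$ would give $b_1=0$. This is impossible, because $\mathbf 1_S$ and $\mathbf 1_{S'}$ are linearly independent.

So $b_j\ne0$ for some $j\ne1$. Then (2) is a confusion of cost at most 2 on $K+s+2$ nodes, which contradicts Lemma 2. ∎

### B. Proof of Theorem 2

We arrange the adversary's symbols so that only $2(s+1)$ equations remain to be satisfied, while $\Omega(mK)$ binary choices remain free. A solution of these equations might not affect a source that was declared honest in advance. We therefore make the equations independent of the victim, and choose the victim after solving them.

The hypotheses give $2\beta>K$. Hence $t_0>2K$ and $N>5K+2s$.

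**Step 1. A vector with few zero coordinates.** Draw a set $\mathcal T_0$ of $K-1$ nodes uniformly, one node at a time. Let $d\ne0$ satisfy $G_{\mathcal T_0}d=0$. Then $d_j=0$ exactly when $\mathbf e_j$ lies in the span of the chosen rows.

Suppose that $i\le K-2$ rows have been drawn and do not span $\mathbf e_j$. The next row brings $\mathbf e_j$ into the span only if it lies in the space spanned by $\mathbf e_j$ and those rows. That space has dimension $i+1<K$, so it contains at most $i+1$ rows of $G$, of which at most one is new. Therefore

$$\Pr[d_j=0]\le1-\prod_{i=0}^{K-2}\left(1-\frac1{N-i}\right)=\frac{K-1}N<\frac15 .$$

Fix $\mathcal T_0$ and $d$ such that $d$ has fewer than $K/5$ zero coordinates. Put

$$\mathcal F=[m]\cup\{j:d_j=0\},\qquad\text{so that } |\mathcal F|<K/2 .$$

By the MDS property, there is a set $\mathcal R$ of $|\mathcal F|$ nodes outside $\mathcal T_0$ for which $G_{\mathcal R,\mathcal F}$ is invertible.

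**Step 2. Choosing the victim.** We need two lemmas.

**Lemma 3.** Let $\mathcal M\supseteq\mathcal R$, and let $y,y'$ lie in the column space of $G_{\mathcal M}$. Suppose that $y\ne0$ and that $y$ vanishes on $\mathcal R$. Then there are $j\notin\mathcal F$, $\alpha\in\mathbb F$ and $b\in\mathbb F^K$ with

$$G_{\mathcal M}b=\alpha y+y',\qquad b_j=d_j\ne0 .$$

*Proof.* Write $y=G_{\mathcal M}f$ and $y'=G_{\mathcal M}f'$. If $f$ were supported on $\mathcal F$, the rows in $\mathcal R$ would force $f=0$. So $f_j\ne0$ for some $j\notin\mathcal F$. Take $\alpha=(d_j-f'_j)/f_j$ and $b=\alpha f+f'$. ∎

**Lemma 4.** Let $X,Z\in\mathbb F^{\mathcal T\times K}$ give the same stored symbols on $\mathcal T$. Suppose that:

- $X$ has at most two distinct rows, and some column $j\notin[m]$ of $X$ is a nonzero constant;
- $Z$ vanishes outside the columns $[m]$, has at most $v$ values in each column, and has cost at most $c$.

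Then $|\mathcal T|\le2K-2+c+s$.

*Proof.* Since $m\le2\beta-K+1$, we have $K-1-m\le2(\beta-m)$. Split the columns outside $[m]\cup\{j\}$ into two groups of size at most $\beta-m$. In the second group, replace each pair of entries $(x_{nk},0)$ by $(0,-x_{nk})$.

The difference $X-Z$ is unchanged, and each array now has at most $\beta$ nonconstant columns. The result is a confusion with victim $j$ and cost at most $K-1+c$. Apply Lemma 2. ∎

**Step 3. Making the versions depend on one parameter.** Choose distinct nodes $n_2,\dots,n_m$ outside $\mathcal T_0\cup\mathcal R$ with $g_{n_k1}g_{n_kk}\ne0$. This is possible because, by (1), fewer than $4K$ nodes are excluded at each choice. For $\alpha\in\mathbb F$, define

$$a_1(\alpha)=\alpha,\qquad a_k(\alpha)=\frac{\langle g_{n_k},d\rangle-\alpha g_{n_k1}}{g_{n_kk}}\quad(2\le k\le m).$$

For every $\alpha$ and $2\le k\le m$, we then have

$$\langle g_{n_k},d\rangle=\langle g_{n_k},\ a_1(\alpha)\mathbf e_1+a_k(\alpha)\mathbf e_k\rangle .\tag{3}$$

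Write $a_k(\alpha)=\alpha u_k+u_k'$. Every slope $u_k$, $k\in[m]$, is nonzero.

**Step 4. Excluding cancellation within a node.** Call a cell $(n,k)\in[N]\times[m]$ *bad* if there is $\sigma\in\{0,\pm1\}^m$ with

$$\sigma_k=1,\qquad\sum_{i\in[m]}\sigma_ig_{ni}u_i=0 .$$

Call it *good* otherwise. Here and below, signs are integers acting on $\mathbb F$.

Fix $k$, and choose such a $\sigma$ for each node $n$ with $(n,k)$ bad. The rows

$$x_n=\sum_{i:\sigma_i=1}u_i\mathbf e_i,\qquad z_n=\sum_{i:\sigma_i=-1}u_i\mathbf e_i$$

form a confusion with victim $k$. Each array has at most $m-1\le\beta$ nonconstant columns, and the total cost is at most $2(m-1)$. By Lemma 2, column $k$ has fewer than $3K/2+s$ bad cells.

More than $3K+2s$ nodes lie outside $\mathcal T_0\cup\mathcal R\cup\{n_2,\dots,n_m\}$. So at least half of the cells of these nodes are good. Among these nodes, let $\mathcal L$ consist of the

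$$L=K+1+s-|\mathcal F|>K/2$$

nodes with the most good cells. If $\ell_k$ is the number of good cells in $\mathcal L\times\{k\}$, then

$$\sum_{k\in[m]}\ell_k\ \ge\ mL/2 .\tag{4}$$

Set $\mathcal M=\mathcal R\cup\mathcal L$, so that $|\mathcal M|=K+1+s$.

**Step 5. A zero sum gives a confusion.** Let $h_n\in\mathbb F^{s+1}$, $n\in\mathcal M$, be the columns of a parity-check matrix for the column space of $G_{\mathcal M}$. Label each good cell of $\mathcal L\times[m]$ by

$$\gamma_{nk}=g_{nk}\,(u_kh_n,\ u_k'h_n)\in\mathbb F^{2(s+1)} .$$

**Lemma 5.** Let $\sigma\in\{0,\pm1\}^{\mathcal M\times[m]}$ be nonzero and supported on the labeled cells. Suppose that no column of $\sigma$ contains both $1$ and $-1$. Then $\sum_{n,k}\sigma_{nk}\gamma_{nk}\ne0$.

*Proof.* Suppose that the sum is zero. Then the vectors

$$y_n=\sum_k\sigma_{nk}g_{nk}u_k,\qquad y'_n=\sum_k\sigma_{nk}g_{nk}u'_k\qquad(n\in\mathcal M)$$

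both lie in the column space of $G_{\mathcal M}$ and vanish on $\mathcal R$. If $\sigma_{nk}\ne0$, then $y_n\ne0$, since otherwise row $n$ of $\sigma$ or its negative would show that $(n,k)$ is bad. So $y\ne0$.

Take $j,\alpha,b$ from Lemma 3, and write $a_k=a_k(\alpha)$. Then

$$\langle g_n,b\rangle=\sum_k\sigma_{nk}g_{nk}a_k,\qquad n\in\mathcal M.\tag{5}$$

Let $\tau_k=1$ if column $k$ of $\sigma$ contains $-1$, and let $\tau_k=0$ otherwise. Thus $\sigma_{nk}+\tau_k\in\{0,1\}$. Define two arrays as follows.

| Node $n$ | $x_n$ | $z_n$ |
|---|---|---|
| $n\in\mathcal T_0$ | $d$ | $0$ |
| $n=n_k$, $2\le k\le m$ | $d$ | $a_1\mathbf e_1+a_k\mathbf e_k$ |
| $n\in\mathcal M$ | $b+\sum_k\tau_ka_k\mathbf e_k$ | $\sum_k(\sigma_{nk}+\tau_k)a_k\mathbf e_k$ |

The stored symbols agree by the choice of $d$, by (3), and by (5), respectively. Column $j$ of $X$ is the nonzero constant $d_j$. For $k\in[m]$, column $k$ of $Z$ has its entries in $\{0,a_k\}$, so $Z$ has cost at most $m$.

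Lemma 4 allows at most $2K-2+m+s$ nodes. The table has

$$(K-1)+(m-1)+(K+1+s)=2K-1+m+s$$

nodes, a contradiction. ∎

**Step 6. Proof of (a) and (b).** Olson's theorem [9] states, for the group $\mathbb Z_p^D$, that every sequence of more than $(p-1)D$ elements has a nonempty subsequence with sum zero. For $p=2$, this is just linear dependence.

The labels lie in such a group with $D=2(s+1)\log_pq$. By Lemma 5, they have no nonempty zero-sum subsequence. With (4), this gives

$$mK/4\le2(p-1)(s+1)\log_pq,$$

which is (a).

For (b), order the labeled cells of each column. Choose an initial segment, possibly empty, in every column, and add the chosen labels. Two different choices differ by an array $\sigma$ of the kind in Lemma 5, so their sums differ. By concavity of the logarithm, $\ell+1\ge(L+1)^{\ell/L}$ for $0\le\ell\le L$. Hence (4) gives

$$q^{2(s+1)}\ \ge\ \prod_k(\ell_k+1)\ \ge\ (L+1)^{m/2}\ \ge\ (K/2)^{m/2}.$$

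**Step 7. Proof of (c).** Let $v\ge3$. We keep Steps 1 and 2 and make the other choices afresh. This time we vary the nodes that determine the versions.

Choose distinct nodes $r_2,\dots,r_m$ outside $\mathcal T_0\cup\mathcal R$ with $g_{r_kk}\ne0$. Extend $\mathcal R\cup\{r_2,\dots,r_m\}$ to a set $\mathcal M$ of $K+1+s$ nodes disjoint from $\mathcal T_0$.

Let $Q=\lfloor N/(3K)\rfloor$. Greedily choose disjoint sets $\mathcal P_2,\dots,\mathcal P_m$ of $Q$ nodes each, outside $\mathcal T_0\cup\mathcal M$. We require that $g_{nk}\ne0$ on $\mathcal P_k$ and that the ratios $g_{n1}/g_{nk}$, $n\in\mathcal P_k$, are distinct. By (1), each ratio occurs at no more than $K-1$ nodes. So the number of nodes excluded at any choice is at most

$$(2K+s)+(m-2)Q+Q(K-1)<N/2+5N/12<N .$$

For $n\in\mathcal P_k$, put

$$a_{k,n}(\alpha)=\frac{\langle g_n,d\rangle-\alpha g_{n1}}{g_{nk}} .$$

To a tuple $(n_2,\dots,n_m)\in\prod_k\mathcal P_k$, assign the vector in $\mathbb F^{\mathcal M}$ that equals $g_{r_kk}\,a_{k,n_k}(\alpha)$ at each $r_k$ and is zero elsewhere. This vector is affine in $\alpha$. Modulo the column space of $G_{\mathcal M}$, its pair of coefficients takes at most $q^{2(s+1)}$ values.

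Suppose that $Q^{m-1}>q^{2(s+1)}$. Then two distinct tuples $(n_k)$ and $(n'_k)$ have difference $\alpha y+y'$, with $y,y'$ in that column space. The vector $y$ vanishes on $\mathcal R$, and it is nonzero because the ratios are distinct.

Take $j,\alpha,b$ from Lemma 3. Put $\mathcal D=\{k:n_k\ne n'_k\}$ and $w=\sum_{k\in\mathcal D}a_{k,n'_k}\mathbf e_k$, with all functions evaluated at this $\alpha$. Define two arrays as follows.

| Node $n$ | $x_n$ | $z_n$ |
|---|---|---|
| $n\in\mathcal T_0$ | $d$ | $0$ |
| $n\in\{n_k,n'_k\}$, $k\in\mathcal D$ | $d$ | $\alpha\mathbf e_1+a_{k,n}\mathbf e_k$ |
| $n=r_k$, $k\in\mathcal D$ | $b+w$ | $w+(a_{k,n_k}-a_{k,n'_k})\mathbf e_k$ |
| other $n\in\mathcal M$ | $b+w$ | $w$ |

The stored symbols agree, and column $j$ of $X$ is the nonzero constant $d_j$. In $Z$, column 1 has at most two values, each column in $\mathcal D$ has at most three, and the other columns vanish.

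Lemma 4 with $c=1+2|\mathcal D|$ allows at most $2K-1+2|\mathcal D|+s$ nodes, but the table has $2K+2|\mathcal D|+s$. Hence $q^{2(s+1)}\ge Q^{m-1}$. This completes the proof of Theorem 2. ∎

*Lower bounds in Corollary 1.* Here $m=\Omega(K)$. Statement 2 follows from (b). For $N\le2^K$, statement 1 follows from (a). For $N\ge2^K$ and $v\ge3$, statements 1 and 3 follow from (c), since $\log\lfloor N/(3K)\rfloor=\Omega(\log N)$. ∎

### C. Proof of the lower bounds in Theorem 3

Define

$$\varphi(w)=-\log\bigl(q^{-1}+(1-q^{-1})v^{-w}\bigr).$$

This function is concave and nonnegative for $w\ge0$, and $\varphi(0)=0$.

**Lemma 6.** Let $v\le q$. Suppose that $1\le\mu\le\beta$, or that $v$ is a power of $p$ and $1\le\mu\le\min\{2\beta,K-1\}$, where $\mu$ is an integer. Every $t$-correct linear code satisfies

$$(t-K)\log q\ \ge\ \bigl(t(1-K/N)-\mu\bigr)\,\varphi(\mu).$$

*Proof.* Let $w_n$ be the number of nonzero entries among $g_{n1},\dots,g_{n\mu}$. By (1), $\sum_nw_n\ge\mu(N-K)$. Let $\mathcal T$ consist of the $t$ nodes with the largest $w_n$. Since $t\ge K$, there is $\mathcal R\subseteq\mathcal T$ of size $\mu$ with $G_{\mathcal R,[\mu]}$ invertible. Then

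$$\sum_{n\in\mathcal T\setminus\mathcal R}w_n\ \ge\ \mu\bigl(t(1-K/N)-\mu\bigr).\tag{6}$$

Choose $V\subseteq\mathbb F$ of size $v$ with $0\in V$. In the second case of the lemma, take $V$ to be an additive subgroup. For uniformly random $a\in\mathbb F^\mu$, let $W_n$ be the image of the map

$$V^\mu\to\mathbb F,\qquad u\mapsto\sum_{k\le\mu}g_{nk}a_ku_k .$$

Let $\pi_n(a)$ be the probability that two independent uniform inputs of this map have the same image. Then $|W_n|\ge1/\pi_n(a)$, and

$$\mathbb E_a\,\pi_n(a)=v^{-w_n}+(1-v^{-w_n})/q=2^{-\varphi(w_n)} .$$

Jensen's inequality and the concavity of $\varphi$ give $\mathbb E_a\log|W_n|\ge\varphi(w_n)\ge(w_n/\mu)\varphi(\mu)$. By (6), it now suffices to show that, for every $a$,

$$\prod_{n\in\mathcal T\setminus\mathcal R}|W_n|\le q^{t-K}.$$

Suppose not. Consider the vectors in $\prod_{n\in\mathcal T}W_n$ that vanish on $\mathcal R$. Two distinct ones, $y$ and $y'$, satisfy $y+G_{\mathcal T}b=y'$ for some $b$. If $b$ were supported on $[\mu]$, the rows in $\mathcal R$ would force $b=0$. So $b_j\ne0$ for some $j>\mu$.

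Let $u_n,u'_n\in V^\mu$ be preimages of $y_n,y'_n$. The rows

$$x_n=b+\sum_{k\le\mu}a_ku_{nk}\mathbf e_k,\qquad z_n=\sum_{k\le\mu}a_ku'_{nk}\mathbf e_k$$

give the same stored symbols. If $\mu\le\beta$, they form a confusion with victim $j$.

In the subgroup case, column $k\le\mu$ of $X-Z$ lies in $b_k+a_kV$, so it has at most $v$ values. Split these columns into two groups of size at most $\beta$. Keeping $X-Z$ fixed, make $Z$ zero on the first group and $X$ zero on the second. This is again a confusion. Both cases contradict Lemma 1. ∎

*Proof of (a).* We already know that $t\ge t_0$. Since $N\ge2K$, we have $t(1-K/N)-\beta\ge K/2$. Since $q\ge v^{10\beta}$, we have $\varphi(\beta)\ge\frac12\beta\log v$. Lemma 6 with $\mu=\beta$ gives $t-K\ge\theta K/4$.

*Proof of (b).* For large $K$, we have $2\beta<K$ and $q\ge v^{2\beta}$. Hence $\varphi(2\beta)\ge2\beta\log v-1$. Lemma 6 with $\mu=2\beta$ gives $t-K\ge(2\theta_0-o(1))t$. This matches the upper bound of Section IV.

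*Proof of (c).* A code that is $t$-correct for $v$ versions is $t$-correct for two. Apply Lemma 6 with $v=2$ and $\mu=\lceil\log(qN)\rceil$. Then

$$\varphi(\mu)\ge\log q-\log(1+1/N)\ge(1-2/N)\log q .$$

Since $K\le t\le N$, we obtain $t-K\ge t(1-K/N)-\mu-2$. This rearranges to $t\ge N(1-(\mu+2)/K)$. ∎

## VI. Discussion and Concluding Remarks

Under the stated conditions on $N$, we have determined the order of the minimum symbol length in two regimes: a fixed adversary over any field, and a dishonest majority with fixed $v$ in fixed characteristic. The following cases of the question in [1] remain open.

### A. Large characteristic

In the setting of Corollary 1 with $N=O(K)$, the minimum of $\log q$ over all fields lies between $\Omega(K\log K)$ and $O(K^2)$. The loss occurs in Step 6, because long sequences without zero sums exist when $p$ is large. We do not know whether large characteristic really helps here. It does help for maximally recoverable grid codes [11].

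### B. An honest majority

For fixed $v$, growing $\beta\le K/2$ and $t_0+K-1\le N=O(K)$, our bounds on $\log q^*(0)$ are $\Omega(K)$ and $O(\beta K)$. Lemma 4 needs every source other than the victim to be adversarial in at least one of the two inputs. Closing this gap therefore needs a further idea.

### C. Many versions

Theorems 1 and 2 hold for every $v\ge2$, apart from the restriction in Theorem 2(c). Their lower bounds do not grow with $v$, whereas the field sizes in Proposition 1 do. The dependence of $q^*(0)$ on a growing $v$ is not determined here.
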